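# Minimax Estimation and Testing for RKHS-Based Varying Coefficient Regressions without a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard theory for the varying coefficient model $y(t)=x'(t)\beta(t)+\epsilon(t)$ requires $E[x(t)x'(t)]$ to be nonsingular. This rank condition fails whenever the model contains an intercept and a covariate curve shared by all subjects. We remove it. Let the coefficients lie in a Sobolev ball on $[0,1]^D$ with integer orders above $D/2$, and let the errors be Gaussian with a known covariance of bounded condition number. For every finite design and every subset of the coefficients, we determine the minimax $L_2$ risk and the minimax separation for testing linearity, up to constants that do not depend on the design. Both are governed by the number of disjointly supported coefficient functions that the design nearly annihilates, and both are attained by weighted reproducing kernel estimators. We then consider $N$ random observation points and a shared Gaussian covariate of Matérn smoothness $\nu$, whose coefficient has smoothness $s$ while the others have smoothness $r\le s$. For $\nu<r$, the minimax risk for this coefficient, given the design, has order $N^{-\gamma}$ in probability, where $1/\gamma=r/(r-\nu)+D/(2s)$. For $\nu>r$, the coefficient is not identifiable. The ordinary smoothing spline attains the rate. When $\nu<r=s$, local polynomial fitting with a compactly supported kernel misses it by a power of $N$, for every fixed degree and every deterministic bandwidth.

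**Keywords:** functional data; varying coefficient model; singular design; minimax rate; hypothesis testing; reproducing kernel Hilbert space

**MSC:** 62G05; 62G10; 62C20

## 1. Introduction

In longitudinal studies, the effect of a covariate often changes over time. The usual description is the varying coefficient, or concurrent, model

$$y_i(t)=x_i'(t)\beta(t)+\epsilon_i(t),\qquad i=1,\dots,n,\tag{1}$$

in which each subject is observed at a few times and $\beta=(\beta_1,\dots,\beta_d)'$ is smooth. Huang et al. [1] studied (1) with a reproducing kernel Hilbert space (RKHS) penalty. Their aims were a closed-form estimator, its asymptotic behavior, and a test of whether selected coefficients are linear.

The model was formulated by Hastie and Tibshirani [2]. Hoover et al. [3] treated longitudinal data, Fan and Zhang [4] treated coefficients of unequal smoothness, and Klopp and Pensky [5] obtained minimax rates in high dimensions. Convergence results in this literature rest on some form of the *rank condition*

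$$\inf_t\ \det E[x(t)x'(t)]>0,\tag{2}$$

which is also assumed in [1]. The simulations in [1], however, use $x_i(t)=(1,\sin100\pi t,\cos100\pi t)'$ for every subject. The matrix in (2) then has rank one, and yet the reported estimates are accurate.

This situation is common. Condition (2) fails in any model with an intercept and a shared covariate, such as air pollution or a dosing schedule. It also fails in spatial varying coefficient regression [6,7] with one realization of a continuous covariate field. In these cases, $\beta(t)$ cannot be identified from observations at $t$ alone.

Several related problems have been studied. Phillips et al. [8] derived limit distributions for kernel estimators with integrated regressors, whose local design matrix is asymptotically singular. For a *constant* slope under spatial confounding, Datta and Stein [9] characterized consistent estimability, and X. Huang [10] obtained a minimax rate in a spectral model. The principle that a rough signal determines a smoother function multiplying it is familiar from rough path theory [11]. Gaïffas [12] treated pointwise estimation of one regression function with a vanishing design density.

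General theories for linear models also apply to (1). Donoho [13] treated linear functionals. For quadratic loss, Juditsky and Nemirovski [14] computed linear estimators that are optimal up to a logarithmic factor, and Pathak et al. [15] characterized the risk over an ellipsoid up to a constant. These last two results express the risk as an optimization over matrices. They leave open which features of the times and covariates determine it, and they do not concern testing.

We identify the quantity that replaces (2). For Sobolev coefficients and Gaussian errors with a well-conditioned covariance, we show that one sequence of packing numbers determines the optimal accuracy for *every* design. Its $\ell_1$ norm governs estimation, and its $\ell_2$ norm governs testing. The spectral part of the argument is in the spirit of [14,15]. The main new step converts any subspace of poorly determined coefficient functions into proportionally many such functions with disjoint supports. This step adapts ideas from eigenvalue counting for Schrödinger operators [16,17].

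We then evaluate the answer for a shared Gaussian covariate observed at random points. To our knowledge, the resulting rates are new. They involve two spatial scales, and for that reason the RKHS estimator is better than local polynomial fitting by a power of the sample size, even when all coefficients are equally smooth.

Section 2 presents the estimator and the results for arbitrary designs. Section 3 treats shared covariates, and Section 4 gives the comparison with local polynomials. Section 5 concludes. All proofs are in Appendix A.

## 2. The Proposed Method

We pool the observations of all subjects and write

$$y_k=x_k'\beta(t_k)+\epsilon_k,\qquad k=1,\dots,N,\tag{3}$$

where $t_k\in\Omega=[0,1]^D$ and $x_k\in\mathbb R^d$. Functional data correspond to $D=1$. In this section the design $\{(t_k,x_k)\}$ is fixed and completely arbitrary.

Fix integers $s_1,\dots,s_d>D/2$, and let $\mathbb H=\prod_jH^{s_j}(\Omega)$. For $f\in\mathbb H$ and $U\subset\Omega$, put $Xf=(x_k'f(t_k))_{k\le N}$ and

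$$[f]_U^2=\sum_{j=1}^d\sum_{|\iota|=s_j}\int_U(\partial^\iota f_j)^2,\qquad \|Xf\|_U^2=\sum_{t_k\in U}(x_k'f(t_k))^2 .$$

For a function, $\|\cdot\|_U$ is the $L_2(U)$ norm. We omit $U$ when $U=\Omega$. The parameter space is $\{\beta\in\mathbb H:[\beta]\le M\}$ with $M>0$. For $p\in\{1,2\}$, $\|\cdot\|_p$ denotes the $\ell_p$ norm of a sequence, or of the eigenvalues of a positive operator.

Let $J\subset\{1,\dots,d\}$ be the nonempty set of coefficients of interest, and write $f_J=(f_j)_{j\in J}$. Let $\mathcal L\subset L_2(\Omega)^J$ be a subspace of finite dimension $q$, and let $Tf$ be the residual of $f_J$ after orthogonal projection onto $\mathcal L$. For estimation we take $\mathcal L=\{0\}$. For testing linearity, $\mathcal L$ consists of the affine functions.

Given $\tau>0$ and a positive semidefinite $N\times N$ matrix $W$, consider

$$\hat\beta\in\arg\min_{f\in\mathbb H}\ \big\{(y-Xf)'W(y-Xf)+\tau[f]^2\big\}.\tag{4}$$

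Write $H^{s_j}(\Omega)$ as the direct sum of the polynomials of degree below $s_j$ and a closed complement. Let $K_j$ be the reproducing kernel of that complement, normed by the penalty. The expansion in the next theorem is the classical one [18]; the bounds that follow it guide the choice of $W$.

**Theorem 1.** *Suppose that*

$$\|Tf\|^2\le\tau[f]^2+(Xf)'W(Xf)\quad\text{for all }f\in\mathbb H.\tag{5}$$

*Then (4) has a solution, and every solution has the form*

$$\hat\beta_j(t)=P_j(t)+\sum_{k=1}^Nc_kx_{kj}K_j(t,t_k),\qquad \deg P_j<s_j .$$

*Moreover, $T\hat\beta=Hy$ for a linear map $H$ that does not depend on the solution chosen, and*

$$\|HXf-Tf\|^2\le\tau[f]^2\quad(f\in\mathbb H),\qquad H^*H\preceq W.$$

We impose one condition, which concerns only the errors.

(C1). Given the design, $\epsilon\sim N(0,\Sigma)$, where $\Sigma$ is known and $\sigma^2I\preceq\Sigma\preceq\kappa\sigma^2I$ with $\sigma>0$.

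For sparse functional data, $\kappa$ is bounded if the variances and the number of observations per subject are bounded and there is independent measurement error of fixed variance. The errors simulated in [1] have $\kappa\le31$. Our estimators do not use $\Sigma$, and their risk bounds do not use normality.

The minimax risk is

$$R=\inf_{\hat g}\sup_{[\beta]\le M}E\|\hat g-\beta_J\|^2 .$$

**Testing linearity.** Fix $\alpha\in(0,1/2)$. Let $\rho$ be the infimum of all $a>0$ for which some test of

$$H_0:\ \beta_J\in\mathcal L\qquad\text{against}\qquad H_1:\ \|T\beta\|\ge a$$

has both error probabilities at most $\alpha$, uniformly over $[\beta]\le M$. To a linear estimator $Hy$ of $T\beta$ we attach the test that rejects when

$$\|Hy\|^2-\operatorname{tr}(H\Sigma H^*)>\big(1+\sqrt{2/\alpha}\big)u,\qquad u=\sup_{[f]\le M}\|HXf-Tf\|^2+\|H\Sigma H^*\|_2 .\tag{6}$$

**The packing numbers.** Call $f\in\mathbb H$ *$(\tau,\theta)$-hidden* if

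$$\|Tf\|^2>\tau[f]^2+\theta\|Xf\|^2 .$$

Such a function moves the target, uses little of the smoothness budget, and barely changes the mean of the data. Define

$$\theta_k(\tau)=\sup\{\theta>0:\text{ there are $k$ functions with disjoint supports, each $(\tau,\theta)$-hidden}\},$$

with $\sup\emptyset=0$. These numbers lie in $[0,\infty]$ and are nonincreasing in both $k$ and $\tau$. Put

$$\Psi_p=\inf_{\tau>0}\big\{M^2\tau+\sigma^2\|\theta(\tau)\|_p\big\},\qquad p=1,2.$$

**Choice of the weights.** When $\theta_1(\tau)<\infty$, the function

$$S_\tau(y)=\sup\{\|Tf\|^2-\tau[f]^2:\ Xf=y\}$$

is a quadratic form on the range of $X$ (Lemma A4). Let $W_\tau$ be its positive part, extended by zero to $\mathbb R^N$. By construction, $W_\tau$ satisfies (5). The following is our main result.

**Theorem 2.** *Assume (C1). For every $N$ and every design,*

$$R\asymp\Psi_1\quad(\text{with }\mathcal L=\{0\}),\qquad\qquad\rho^2\asymp\Psi_2 .$$

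*The implied constants depend only on $D,d,s_1,\dots,s_d,q,\kappa$ and $\alpha$. When $\Psi_p$ is finite, it is attained up to such a constant by the estimator (4) for $p=1$, and by its test (6) for $p=2$. Here $W=W_\tau$, and $\tau$ minimizes $M^2\tau+\sigma^2\|W_\tau\|_p$ up to a factor of two.*

The theorem allows gaps and ties among the times, unbounded or exactly collinear covariates, and nuisance coefficients that are not identifiable.

**A local formula.** When all coefficients are of interest and have the same smoothness $s$, the packing problem can be solved cube by cube. For $h\in2^{\mathbb Z}$, let $\mathcal Q_h$ be the partition of $\Omega$ into cubes of side $\min(h,1)$. For $Q\in\mathcal Q_h$, let $v_h(Q)$ be the least $v$ such that

$$\|f\|_Q^2\le h^{2s}[f]_Q^2+v\|Xf\|_Q^2\quad\text{for all }f\in H^s(Q)^d,\tag{7}$$

and set $v_h(Q)=\infty$ if there is none. Inequalities of this type are called sampling inequalities in approximation theory [19].

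**Theorem 3.** *Assume (C1). Let $s_1=\dots=s_d=s$, $J=\{1,\dots,d\}$ and $\mathcal L=\{0\}$. For every design, with constants as in Theorem 2,*

$$R\asymp\inf_h\Big\{M^2h^{2s}+\sigma^2\sum_{Q\in\mathcal Q_h}v_h(Q)\Big\},\qquad \rho^2\asymp\inf_h\Big\{M^2h^{2s}+\sigma^2\Big(\sum_{Q\in\mathcal Q_h}v_h(Q)^2\Big)^{1/2}\Big\}.$$

*When finite, these orders are attained, at a minimizing $h$, by the following estimator and by its test (6). On each $Q\in\mathcal Q_h$ separately, minimize*

$$v_h(Q)\sum_{t_k\in Q}(y_k-x_k'f(t_k))^2+h^{2s}[f]_Q^2 .$$

Thus $v_h(Q)$ acts as a local variance factor, and each linear system involves only the observations in one cube. For example, let $D=d=s=1$, $x_k=1$ and $h\le1$, and let $Q$ contain $n_Q$ observations. Constant functions and the inequality $\|f\|_Q^2\le2hf(t_k)^2+h^2[f]_Q^2$ give $h/n_Q\le v_h(Q)\le2h/n_Q$.

## 3. Covariate Curves Shared by All Subjects

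We now let $N\to\infty$ with $M,\sigma,\kappa,\alpha$ fixed. The quantities $R$ and $\rho$ are computed conditionally on a random design. We write $a_N\gtrsim_Pb_N$ if $b_N/a_N=O_P(1)$, and $a_N\asymp_Pb_N$ if this holds in both directions.

(C2). The $t_k$ are independent, with a common density on $\Omega$ that is bounded and bounded away from zero.

**Example 1: oscillating covariates.** We begin with covariates of the form used in [1].

**Corollary 1.** *Assume (C1) and (C2). Let $D=1$, $s_1=s_2=s_3=s$, $J=\{1,2,3\}$ and $x_k=(1,\sin\omega t_k,\cos\omega t_k)'$, where $\omega=\omega_N\ge1$. Then*

$$R\asymp_P N^{-2s/(2s+1)}+\omega^{-2s}.$$

For fixed $\omega$, the coefficients are therefore not consistently estimable. With $s=2$ and $\omega=100\pi$, however, $\omega^{-2s}$ is about $10^{-10}$. The failure of (2) is then harmless at any practical sample size.

**Example 2: a rough covariate.** For a covariate that fluctuates at all scales, the exponent itself changes.

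(C3). The covariates are $x_k=(1,w_k',z(t_k))'$, where the $w_k\in\mathbb R^{d-2}$ satisfy $\max_k|w_k|=O_P(1)$ and are otherwise arbitrary. The process $z$ is centered, stationary, Gaussian and continuous, and is independent of $\{(t_k,w_k)\}$. Its spectral density lies between two positive multiples of $(1+|\omega|^2)^{-\nu-D/2}$, where $\nu>0$. The smoothness orders are $s_1=\dots=s_{d-1}=r$ and $s_d=s\ge r$, and $J=\{d\}$.

This covers all Matérn processes, including the Ornstein–Uhlenbeck process ($\nu=1/2$). Only one path of $z$ is observed.

**Theorem 4.** *Assume (C1)–(C3).*

*(a) Let $\nu<r$, and define $\gamma_1,\gamma_2$ by*

$$\frac1{\gamma_p}=\frac r{r-\nu}+\frac D{2ps}.$$

*Then $R\asymp_PN^{-\gamma_1}$. If $\mathcal L$ is any subspace of the affine functions, then $\rho^2\asymp_PN^{-\gamma_2}$. These rates are attained by the ordinary smoothing spline*

$$\hat\beta\in\arg\min_{f\in\mathbb H}\big\{N^{-1}\|y-Xf\|^2+\lambda[f]^2\big\},\qquad\lambda=N^{-\gamma_pr/(r-\nu)},\tag{8}$$

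*used directly for $p=1$ and through the test (6) for $p=2$.*

*(b) If $\nu=r$, then $R\gtrsim_P1/\log N$. If $\nu>r$, then almost surely $\beta_d$ is not identifiable and $R$ is bounded away from zero.*

As $\nu\downarrow0$, the exponents approach the classical values $2s/(2s+D)$ and $4s/(4s+D)$. The supremum over $\beta$ is taken after $z$ has been drawn, so the intercept may depend on $z$ in any way. This accounts for the difference between our threshold and that of [9], where the dependence between the two is restricted.

Under the rank condition, variation between subjects normally contributes a term of order $1/n$ to the risk, as it does for the mean function [20]. For the coefficient of a shared rough covariate, smooth subject effects contribute no such term.

**Corollary 2.** *Assume (C2) and (C3), with $d=2$ and $\nu<r$. Let subject $i$ contribute a nonrandom number $m_i$ of observations, with errors $\epsilon_i(t_{ij})+e_{ij}$. Suppose that $(z,\epsilon_1,\dots,\epsilon_n)$ is independent of the times and that $E\|\epsilon_i\|_{H^r}^2$ is uniformly bounded. Let the $e_{ij}$ be i.i.d., centered, square integrable and independent of everything else. If $[\beta]\le M$, then the estimator (8) with $p=1$ satisfies*

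$$\|\hat\beta_2-\beta_2\|^2=O_P(N^{-\gamma_1})\qquad\text{as }N=\textstyle\sum_im_i\to\infty,$$

*for arbitrary $n$ and $m_i$, including $n=1$.*

## 4. Comparison with Local Polynomial Fitting

Let $\mathcal K\ge0$ be bounded, supported in $[-1,1]^D$, and bounded away from zero on $[-1/2,1/2]^D$. The local polynomial estimator of $\beta_d(t)$ is $\hat P_d(t)$, where $\hat P$ minimizes

$$\sum_k\mathcal K\big((t_k-t)/b\big)\,\big(y_k-x_k'P(t_k)\big)^2$$

over vectors of polynomials of degree at most $m$. If the minimizer is not unique, we take the one with the smallest coefficient norm. For $m=0$ this is geographically weighted regression [6].

**Theorem 5.** *Assume (C1)–(C3) with $\nu<r=s$. For every fixed $m$ and every deterministic sequence $b=b_N\in(0,1]$, the local polynomial estimator $\tilde\beta_d$ satisfies*

$$\sup_{[\beta]\le M}E\big(\|\tilde\beta_d-\beta_d\|^2\,\big|\,\text{design}\big)\gtrsim_PN^{-2(s-\nu)/(2s+D)} .$$

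In this case the minimax exponent is $\gamma_1=2(s-\nu)/(2s+D-D\nu/s)$, which is strictly larger. Table 1 gives some values.

**Table 1.** Exponents of the squared risk when $r=s=2$.

| $D$ | $\nu$ | Under the rank condition | Minimax, attained by (8) | Local polynomial, at best |
|---|---|---|---|---|
| 1 | 1/2 | 4/5 | 12/19 | 3/5 |
| 1 | 3/2 | 4/5 | 4/17 | 1/5 |
| 2 | 1 | 2/3 | 2/5 | 1/3 |
| 2 | 3/2 | 2/3 | 2/9 | 1/6 |

The gap has a simple explanation. To reach squared error $\tau$, the intercept must be eliminated on cells of width $\tau^{1/(2r-2\nu)}$. The resulting contrasts can then be pooled over the much larger width $\tau^{1/(2s)}$. A local polynomial fit uses one width for both tasks, whereas the penalty in (8) produces both from a single $\lambda$. Two scales also occur in the estimation of heterogeneous treatment effects [21], there under an overlap condition that implies (2).

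## 5. Concluding Remarks

Under (C1), the packing numbers $\theta_k(\tau)$ replace the rank condition: they determine the order of the optimal estimation error and testing radius for every design. For a shared Gaussian covariate, they yield rates that depend on its roughness, and these rates separate RKHS estimation from local polynomial fitting. Theorem 3 also gives a criterion for the choice of observation times, a question raised in [1], since it compares any two designs up to a constant factor.

Several problems remain. Our procedures use the smoothness orders and the radius $M$, and the test uses $\Sigma$; we have not studied adaptation to these quantities. The constants are not sharp. In the boundary case $\nu=r$, we have proved only a lower bound.

## Appendix A

Constants $c,C>0$ may change from line to line. For a scalar function $g$, let $[g]_{s,Q}$ be its Sobolev seminorm of order $s$ on $Q$. We use the Bramble–Hilbert lemma together with the Sobolev embedding [22] in the following form. If $Q$ is a cube of side $a$, $s>D/2$, and $P$ is the $L_2(Q)$ projection of $g$ onto the polynomials of degree below $s$, then

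$$a^{D/2}\sup_Q|g-P|+\sum_{|\iota|\le s}a^{|\iota|}\|\partial^\iota(g-P)\|_Q\le Ca^s[g]_{s,Q}.\tag{A1}$$

**Proof of Theorem 1.** Let $\mathcal Df$ collect the highest derivatives of $f$, so that $\|\mathcal Df\|=[f]$. Put $Uf=(\sqrt\tau\,\mathcal Df,W^{1/2}Xf)$. The map $U$ is bounded below on a closed subspace of finite codimension, so its range is closed. Let $\Pi$ be the orthogonal projection onto this range.

The criterion in (4) equals $\|Uf-(0,W^{1/2}y)\|^2$. Its minimizers are therefore the solutions of $U\hat\beta=\Pi(0,W^{1/2}y)$, and they satisfy

$$\tau[\hat\beta]^2\le y'Wy.\tag{A2}$$

By (5), the rule $V(Uf)=Tf$ defines a linear contraction on the range of $U$. Hence $T\hat\beta=Hy$ with $Hy=V\Pi(0,W^{1/2}y)$, and $\|Hy\|^2\le y'Wy$. Also $Tf-HXf=V\Pi(\sqrt\tau\,\mathcal Df,0)$, which gives the bias bound.

Finally, put $c=W(y-X\hat\beta)/\tau$. The first-order condition is $\langle\mathcal D\hat\beta,\mathcal Df\rangle=c'Xf$ for all $f$, and the reproducing property gives the expansion. □

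The same proof applies with any cube in place of $\Omega$.

**Lemma A1.** *Let $Q$ be a cube of side $a$, and let $s_j=s$ for $j\in J$. Suppose that $\|f_J\|_Q^2\le\tau[f]_Q^2+v\|Xf\|_Q^2$ for all $f$. Let $H$ be the map of Theorem 1 on $Q$, with $W=vI$ and $\mathcal L=\{0\}$. Then*

$$\|H^*H\|_p^p\le Cv^p\big(1+a^D\tau^{-D/(2s)}\big).$$

**Proof.** All eigenvalues of $H^*H$ are at most $v$. Divide $Q$ into $m^D$ equal cubes and project $Hy$ onto piecewise polynomials of degree below $s$. By (A1) and (A2), $H$ is within $C(a/m)^s(v/\tau)^{1/2}$ in operator norm of a map of rank at most $Cm^D$. Thus, for $k$ above a constant, the $k$th eigenvalue of $H^*H$ is at most $Cv\min(1,a^{2s}\tau^{-1}k^{-2s/D})$. Sum the $p$th powers, using $2s>D$. □

**Lemma A2.** *If $0<u<\infty$, the test (6) has level at most $\alpha$. It has power at least $1-\alpha$ whenever $[\beta]\le M$ and $\|T\beta\|^2\ge C_\alpha u$.*

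**Proof.** Put $g=HX\beta$ and $w=\|H\Sigma H^*\|_2$. The statistic in (6) has mean $\|g\|^2$ and variance at most $2w^2+4w\|g\|^2$. Under $H_0$ we have $\|g\|^2\le u-w$, so the variance is at most $2u^2$. Under the stated alternative, $\|g\|^2\ge(\sqrt{C_\alpha}-1)^2u$. Chebyshev's inequality gives both claims when $C_\alpha$ is large. □

The localization step uses Theorem 1.1 of Grigor'yan, Netrusov and Yau [17], which we state for $\Omega$. An annulus is a set $U=\{t\in\Omega:a_1\le|t-t_0|<a_2\}$, with $t_0\in\Omega$ and $0\le a_1<a_2$. Its double is $2U=\{t\in\Omega:a_1/2\le|t-t_0|<2a_2\}$.

> There is $c_D>0$ with the following property. For every finite nonatomic Borel measure $\mathsf m$ on $\Omega$ and every integer $L\ge1$, there are annuli $U_1,\dots,U_L$ with disjoint doubles such that $\mathsf m(U_i)\ge c_D\,\mathsf m(\Omega)/L$ for all $i$.

**Lemma A3.** *There is an integer $A$, depending only on $D,d,s_1,\dots,s_d,q$, with the following property. If every nonzero element of a $k$-dimensional subspace $F\subset\mathbb H$ is $(\tau,\theta)$-hidden, then $\theta_{\lceil k/A\rceil}(\tau/A)\ge\theta/A$.*

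**Proof.** If $k\le A$, one element of $F$ suffices. Assume that $k>A$.

*Step 1: cutting off at an annulus.* We claim that for each annulus $U$ there is a smooth $\chi:\Omega\to[0,1]$, equal to 1 on $U$ and supported in $2U$, such that

$$[\chi f]^2\le C_2[f]_{2U}^2\tag{A3}$$

for all $f$ satisfying at most $C_1$ homogeneous linear constraints. Here $C_1,C_2\ge1$ depend only on $D,d$ and the $s_j$.

Fix a smooth $\psi:\mathbb R^D\to[0,1]$ that equals 1 for $|t|\le5/4$ and 0 for $|t|\ge3/2$. Put

$$\chi(t)=\psi\Big(\frac{t-t_0}{a_2}\Big)\Big\{1-\psi\Big(\frac{2(t-t_0)}{a_1}\Big)\Big\},$$

omitting the second factor if $a_1=0$. The derivatives of $\chi$ vanish outside the shells $5a/4\le|t-t_0|\le3a/2$, for $a\in\{a_1/2,a_2\}$ with $a>0$. On such a shell, $|\partial^\iota\chi|\le Ca^{-|\iota|}$.

Cover the part of each shell in $\Omega$ by the dyadic subcubes of $\Omega$ that meet it and have diameter in $(a/16,a/8]$. There are boundedly many, and they lie in $2U$. On each of them, require every $f_j$ to be orthogonal to the polynomials of degree below $s_j$. Then (A1) holds there with $P=0$, and the Leibniz rule gives (A3).

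*Step 2: choosing the annuli.* Since $\|f_J\|\ge\|Tf\|>0$ for nonzero $f\in F$, the map $f\mapsto\|f_J\|$ is a Euclidean norm on $F$. For a subspace $G\subset F$ with orthonormal basis $(e_l)$, define the measures

$$\mathsf m_G(U)=\sum_l\|(e_l)_J\|_U^2,\qquad \mathsf n_G(U)=\sum_l\big(\tau[e_l]_U^2+\theta\|Xe_l\|_U^2\big).$$

They do not depend on the basis. The measure $\mathsf m_F$ is nonatomic and has mass $k$. By hypothesis, $\mathsf n_G(\Omega)\le k$.

Apply the quoted theorem to $\mathsf m_F$ with $L=\lfloor c_Dk/(8C_1)\rfloor$, which is positive for large $A$. Let $G\subset F$ be the subspace on which the constraints of Step 1 hold for all $L$ annuli. Then $\mathsf m_F-\mathsf m_G$ is a positive measure of mass at most $C_1L\le c_Dk/8$.

It follows that at most $L/4$ indices have $\mathsf m_G(U_i)<c_Dk/(2L)$. Because the doubles are disjoint, at most $L/4$ indices have $\mathsf n_G(2U_i)>4k/L$. For each of the remaining indices, of which there are at least $L/2$,

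$$\mathsf m_G(U_i)>0\quad\text{and}\quad\mathsf m_G(U_i)\ge\frac{c_D}8\,\mathsf n_G(2U_i).$$

Hence some basis vector $e$ of $G$, depending on $i$, satisfies

$$\|e_J\|_{U_i}>0\quad\text{and}\quad\|e_J\|_{U_i}^2\ge\frac{c_D}8\big(\tau[e]_{2U_i}^2+\theta\|Xe\|_{2U_i}^2\big).$$

*Step 3: the disjoint functions.* Put $f^{(i)}=\chi_ie$. These functions have disjoint supports. Multiplication by $\chi_i$ shrinks each coordinate of $Xe$, whatever the covariates are. Together with (A3), this gives

$$\|f^{(i)}_J\|^2\ge\frac{c_D}{8C_2}\big(\tau[f^{(i)}]^2+\theta\|Xf^{(i)}\|^2\big).$$

The $f^{(i)}_J$ are nonzero and mutually orthogonal. By Bessel's inequality, all but at most $2q$ of them satisfy $\|Tf^{(i)}\|^2\ge\|f^{(i)}_J\|^2/2$. Choose $A>16C_2/c_D$ so large that $L/2-2q\ge\lceil k/A\rceil$ for every $k>A$. □

**Lemma A4.** *Suppose that $\theta_1(\tau)<\infty$. Then $S_\tau$ is a quadratic form, and*

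$$\|\theta(\tau)\|_p\le(q+1)\|W_\tau\|_p,\qquad\|W_{A\tau}\|_p\le A^2\|\theta(\tau)\|_p .$$

**Proof.** The quadratic form $B(f)=\theta_1(\tau)\|Xf\|^2+\tau[f]^2-\|Tf\|^2$ is nonnegative, and

$$S_\tau(y)=\theta_1(\tau)\|y\|^2-\inf_{Xf=y}B(f).$$

In the Hilbert space obtained from $B$ by quotient and completion, the infimum is the squared norm of the projection of $f$ orthogonal to $\ker X$. This projection is linear in $y$, so $S_\tau$ is quadratic.

Now approximate the projection on a basis of the range of $X$ and extend linearly. For every $\delta>0$, this gives a linear right inverse $y\mapsto f_y$ of $X$ such that

$$\|Tf_y\|^2-\tau[f_y]^2\ge S_\tau(y)-\delta\|y\|^2.\tag{A4}$$

Let $\mu_1(\tau)\ge\mu_2(\tau)\ge\cdots$ be the eigenvalues of $W_\tau$, extended by zeros. If $0<\theta<\mu_k(A\tau)$, then (A4), applied at $A\tau$ to the leading eigenvectors, gives a $k$-dimensional space whose nonzero elements are $(A\tau,\theta)$-hidden. Lemma A3 yields $\mu_k(A\tau)\le A\theta_{\lceil k/A\rceil}(\tau)$. The second inequality follows.

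Conversely, let $0<\theta<\theta_{k+q}(\tau)$, and take $k+q$ hidden functions with disjoint supports. Every nonzero $f$ in their span satisfies $\|f_J\|^2>\tau[f]^2+\theta\|Xf\|^2$. The span has a $k$-dimensional subspace on which $f_J\perp\mathcal L$, and hence $Tf=f_J$. Since $B\ge0$, the map $X$ is injective there. The min–max principle gives $\mu_k(\tau)\ge\theta$.

Thus $\mu_k(\tau)\ge\theta_{k+q}(\tau)$. Using a single hidden function gives $\mu_1(\tau)\ge\theta_1(\tau)$ as well. The first inequality follows. □

**Proof of Theorem 2.** *Upper bounds.* Let $\|\theta(\tau)\|_p<\infty$, and apply Theorem 1 with $(A\tau,W_{A\tau})$. The squared bias is at most $AM^2\tau$. By Lemma A4,

$$\|H\Sigma H^*\|_p\le\kappa\sigma^2\|W_{A\tau}\|_p\le\kappa\sigma^2A^2\|\theta(\tau)\|_p .$$

For $p=1$ this bounds the variance, and for $p=2$ we apply Lemma A2. Optimizing over $\tau$ proves the upper bounds and the claim about attainment.

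*A family of alternatives.* For the lower bounds we may take $\Sigma=\sigma^2I$, because independent noise can be added to the data. Fix a finite $\psi$ with $0<\psi\le\Psi_p$, and put

$$\tau=\frac{\psi}{2M^2},\qquad\Delta=\frac{\psi}{4(q+1)} .$$

Then $\sigma^2\|\theta(\tau)\|_p\ge\psi/2$. We claim that there are finitely many $g_k\in\mathbb H$, with the $Xg_k$ mutually orthogonal, such that

$$\sum_k\|Tg_k\|^2=\Delta,\qquad\sum_k[g_k]^2\le\frac{M^2}2,\qquad\begin{cases}\max_k\|Xg_k\|\le\sigma,&p=1,\\ \sum_k\|Xg_k\|^4\le\sigma^4,&p=2.\end{cases}$$

If $\theta_1(\tau)=\infty$, rescale one $(\tau,\theta)$-hidden function with $\theta\ge\Delta/\sigma^2$. Otherwise, let $u_k$ be orthonormal eigenvectors of $W_\tau$ with eigenvalues $\mu_k>0$. Choose $f_k$ with

$$Xf_k=u_k,\qquad\|Tf_k\|^2-\tau[f_k]^2\ge\mu_k/2 .$$

Put $g_k=a_kf_k$, where $a_k^2=\sigma^2$ if $p=1$, and $a_k^2=\sigma^2\mu_k/\|\mu\|_2$ if $p=2$. By Lemma A4, $\sum_k\|Tg_k\|^2\ge\sigma^2\|\mu\|_p/2\ge\Delta$. Shrink all the $g_k$ by a common factor to obtain equality. In both cases $\sum_k[g_k]^2\le\Delta/\tau\le M^2/2$, which proves the claim.

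Let $\beta_\xi=\eta\sum_k\xi_kg_k$, with independent uniform signs $\xi_k$ and a small constant $\eta\in(0,1)$. Markov's inequality gives $P([\beta_\xi]>M)\le\eta^2/2$. We also use the Hilbert space inequality $E\|\sum_k\xi_kv_k\|^4\le3(\sum_k\|v_k\|^2)^2$.

*Lower bound for estimation.* Generate $y$ from $\beta_\xi$. Given $y$, draw $\xi'$ from the posterior law of $\xi$, independently of $\xi$. Since the $Xg_k$ are orthogonal, the pairs $(\xi_k,\xi_k')$ are independent over $k$. Each difference $\xi_k-\xi_k'$ is symmetric. It is nonzero with probability at least $\Phi(-1)>1/7$, because $\xi_k'$ is a randomized test between two normal means at most $2\sigma$ apart.

Thus $Z=\|T(\beta_\xi-\beta_{\xi'})\|^2$ satisfies

$$EZ\ge\tfrac47\eta^2\Delta,\qquad EZ^2\le3(4\eta^2\Delta)^2 .$$

By the Paley–Zygmund inequality, $P(Z\ge2\eta^2\Delta/7)\ge1/588$. Take $\eta^2=1/1176$. With probability at least $1/1176$, this event occurs and both parameters lie in the ball. Any estimator then has squared loss at least $Z/4$ at one of them. Since $(\xi,y)$ and $(\xi',y)$ have the same law, $R\ge c\Delta$.

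*Lower bound for testing.* We use Ingster's mixture method [23]. By Paley–Zygmund, the event

$$\{[\beta_\xi]\le M,\ \|T\beta_\xi\|^2\ge\eta^2\Delta/2\}$$

has probability at least $1/12-\eta^2/2$, which is at least $1/24$ for small $\eta$. The event is invariant under $\xi\mapsto-\xi$. Condition the prior on it.

By this symmetry, the $\chi^2$ divergence of the resulting mixture from the law at $\beta=0$ is the mean of $\cosh(\langle X\beta,X\tilde\beta\rangle/\sigma^2)-1$ over two independent prior draws. The integrand is nonnegative, so removing the conditioning gives

$$\chi^2\le24^2\Big\{\prod_k\cosh\big(\eta^2\|Xg_k\|^2/\sigma^2\big)-1\Big\}\le24^2\big(e^{\eta^4/2}-1\big).$$

For small $\eta=\eta(\alpha)$, the total variation distance is below $1-2\alpha$. Hence $\rho^2\ge\eta^2\Delta/2$. Letting $\psi\uparrow\Psi_p$ completes the proof. □

**Proof of Theorem 3.** Apply Theorem 1 and Lemma A1 on each cube, with $\tau=h^{2s}$. The resulting map $H$ is block diagonal. Its squared bias is at most $M^2h^{2s}$, and $\|H^*H\|_p^p\le C\sum_Qv_h(Q)^p$. With Lemma A2, this gives the upper bounds.

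For the lower bounds, first let $h\le1$ and $0<v<v_h(Q)$. By (7), there is $f$ with

$$\|f\|_Q^2=1>h^{2s}[f]_Q^2+v\|Xf\|_Q^2 .$$

By (A1) and the equivalence of norms on polynomials, $\sup_Q|f|^2\le C_0h^{-D}$ and $\|\partial^\iota f\|_Q\le Ch^{-|\iota|}$ for $|\iota|\le s$.

Let $\chi$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, supported in the interior of $Q$ and equal to 1 outside a subset of $Q$ of volume $h^D/(2C_0)$. Then

$$\|\chi f\|^2\ge\tfrac12,\qquad[\chi f]^2\le Ch^{-2s},\qquad\|X(\chi f)\|^2<1/v .$$

So $\chi f$ is $(ch^{2s},v/4)$-hidden. Different cubes give disjoint supports, and therefore

$$\|\theta(ch^{2s})\|_p\ge\frac14\Big(\sum_Qv_h(Q)^p\Big)^{1/p}.$$

For $h>1$, the same inequality holds without a cutoff. Given $\tau>0$, choose $h\in2^{\mathbb Z}$ with $\tau\le ch^{2s}<4^s\tau$. Monotonicity in $\tau$ shows that $\Psi_p$ is at least a constant times the stated infimum. Now apply Theorem 2. □

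**Proof of Corollary 1.** The function $f=(\sin\omega t,-1,0)'$ has $Xf=0$, $\|f\|\ge1$ and $[f]\le\omega^s$. Hence $R\ge M^2\omega^{-2s}$. For $h\le1$, the function $(1,0,0)'$ gives $v_h(Q)\ge h/n_Q$, so $\sum_Qv_h(Q)\ge1/(Nh)$. Theorem 3 then gives $R\ge cN^{-2s/(2s+1)}$.

For the upper bound, let $h\le1$ be the least dyadic number that is at least $\max(1/\omega,N^{-1/(2s+1)})$. For polynomial vectors $P$ of degree below $s$,

$$\int_Q(x'(t)P(t))^2dt\ge c\|P\|_Q^2\qquad(Q\in\mathcal Q_h).$$

Indeed, after rescaling $Q$ and rotating the last two coordinates, the matrix of this form depends only on $\omega h\in[1,\infty)$. It is continuous in $\omega h$, and it is positive definite by linear independence. By the Riemann–Lebesgue lemma, it has a positive definite limit.

Since $Nh$ grows as a power of $N$, we can apply Bernstein's inequality to the matrix entries and take a union bound. With probability tending to one, $\|XP\|_Q^2\ge cN\|P\|_Q^2$ and $n_Q\le CNh$ for all $P$ and $Q$. By (A1), it follows that

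$$\|f\|^2\le Ch^{2s}[f]^2+CN^{-1}\|Xf\|^2\qquad(f\in\mathbb H).$$

Theorem 1 and Lemma A1 give $R\le C\{h^{2s}+(Nh)^{-1}\}$. □

We next prepare for Theorems 4 and 5. Consider cubes of side $\ell\le1$ from a common grid, which we call *cells*. Divide each cell into $(2B)^D$ equal subcubes, and mark those whose $D$ position indices are all odd. A *layer* is a choice, based only on the times, of one observation in every marked subcube. Under (C2), if $B$ is fixed and $N\ell^D$ exceeds a fixed positive power of $N$, Chernoff's bound provides at least $cN\ell^D$ disjoint layers with probability tending to one.

A cell $I$ is *good* for a layer if

$$\sum_{k\in\text{layer},\ t_k\in I}(x_k'P(t_k))^2\ge c_*\ell^{2\nu}\sup_I|P_d|^2\tag{A5}$$

for every vector $P$ of polynomials of degree at most $m$.

**Lemma A5.** *Assume (C3), and fix $m$ and $\delta\in(0,1)$. There are $B$ and $c_*>0$, not depending on $\ell$, such that the following holds for each layer. Given $\{(t_k,w_k)\}$, the indicators of the good cells stochastically dominate independent Bernoulli$(1-\delta)$ variables.*

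**Proof.** We first recall a standard eigenvalue bound [24]. Let $\phi\ne0$ be smooth and supported in the ball of radius $1/2$. For $a\le1$, the spectral density of $z$ is at least $ca^{2\nu+D}|\hat\phi(a\omega)|^2$. This is the spectral density of a process that has variance $c'a^{2\nu}$ and is uncorrelated at distances of at least $a$. Thus the covariance matrix of $z$ at any $a$-separated points dominates $c'a^{2\nu}$ times the identity.

The points of a layer are $\ell/(2B)$-separated. On a layer we may therefore write, in distribution,

$$z(t_k)=z_k^0+c_B\ell^\nu g_k,$$

where the $g_k$ are independent standard normal variables, independent of $z^0$. Given $z^0$, the cells are independent. It suffices to treat one cell $I$, with bounds uniform in $z^0$ and $w$.

Let $n_0$ be the dimension of the space of polynomial vectors $P$. If $\sup_I|P_d|=1$, then $|\nabla P_d|\le C/\ell$ on $I$. We can therefore fix $B$ so large that every such $P_d$ has modulus at least $1/2$ throughout $n_0+1$ marked subcubes. Write

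$$\frac{x_k'P(t_k)}{c_B\ell^\nu}=u_k(P)+g_kP_d(t_k),$$

where $u$ is linear in $P$ and does not involve $g$. Choose $G$ so that $\max_k|g_k|\le G$ on the cell with probability at least $1-\delta/2$. Consider

$$\mathcal S=\Big\{(u(P),P_d):\ \sup_I|P_d|=1,\ \max_k|u_k(P)|\le G+1\Big\}.$$

With the maximum of the two supremum norms, this set lies in a ball of radius $G+1$ in a space of dimension at most $n_0$. For $\eta\le1$, it has an $\eta$-net in $\mathcal S$ of size at most $\{3(G+1)/\eta\}^{n_0}$. This bound does not depend on $z^0$ or $w$.

Suppose that $\max_k|g_k|\le G$, and that some $P$ with $\sup_I|P_d|=1$ has $\max_k|u_k(P)+g_kP_d(t_k)|\le\eta$. Then $(u(P),P_d)\in\mathcal S$, and the corresponding maximum for some net point is at most $(G+2)\eta$. For a fixed net point, this has probability at most $\{2(G+2)\eta\}^{n_0+1}$. The union bound is $C\eta$, which is at most $\delta/2$ for small $\eta$. Take $c_*=c_B^2\eta^2$. □

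Let $z_\ell$ be the part of the spectral representation of $z$ with $|\omega|\le1/\ell$. It has smooth paths, and for $\ell\le1$,

$$E(z(t)-z_\ell(t))^2\le C\ell^{2\nu},\qquad E|\partial^\iota z_\ell(t)|^2\le C\int_{|\omega|\le1/\ell}\frac{|\omega|^{2|\iota|}\,d\omega}{(1+|\omega|^2)^{\nu+D/2}} .\tag{A6}$$

When $|\iota|>\nu$, the integral is at most $C\ell^{2\nu-2|\iota|}$.

**Proof of Theorem 4.** For part (a), put $\tau=N^{-\gamma_p}$. Choose dyadic $h\asymp\tau^{1/(2s)}$ and $\ell\asymp\tau^{1/(2r-2\nu)}$. The definition of $\gamma_p$ gives

$$\frac{h^{-D/p}}{N\ell^{2\nu}}\asymp\tau .\tag{A7}$$

The ratio $h/\ell$ grows as a power of $N$, because $r-\nu<s$. So does $N\ell^D$, because $N\ge c\ell^{-2r}$ and $2r>D$.

*Upper bounds.* Use Lemma A5 with $m=s-1$, $\delta=1/4$ and the cells $\mathcal Q_\ell$. With probability tending to one, there are $L\ge cN\ell^D$ disjoint layers. For a given layer and a given $Q\in\mathcal Q_h$, Hoeffding's inequality shows that at least half of the cells in $Q$ are good, except with probability $\exp\{-(h/\ell)^D/8\}$. With probability tending to one, this holds for all $L$ layers and all $Q$.

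We also restrict to the event $\max_k|x_k|\le\Lambda$, whose probability is arbitrarily close to one for large $\Lambda$. Constants may now depend on $\Lambda$.

Fix a layer and $f\in\mathbb H$. On a good cell $I$, (A1) provides a polynomial vector $P$ with $\sup_I|f-P|^2\le C\ell^{2r-D}[f]_I^2$. Combining this with (A5) gives

$$\|f_d\|_I^2\le C\ell^{D-2\nu}\sum_{k\in\text{layer},\ t_k\in I}(x_k'f(t_k))^2+C\ell^{2r-2\nu}[f]_I^2 .$$

Let $G\subset Q$ be the union of the good cells in $Q$. Polynomials of degree below $s$ satisfy $\|P\|_Q\le C\|P\|_G$. Indeed, by compactness, the set where $|P|\le c\sup_Q|P|$ occupies at most a quarter of $Q$, uniformly over $P\ne0$. Applying (A1) on $Q$ now gives

$$\|f_d\|_Q^2\le C\|f_d\|_G^2+Ch^{2s}[f]_Q^2 .$$

Sum over $Q$ and average over the $L$ disjoint layers. Since $\tau/\lambda\asymp\ell^{-2\nu}$, we obtain

$$\|f_d\|^2\le C\tau\Big([f]^2+\frac{\|Xf\|^2}{N\lambda}\Big)\qquad(f\in\mathbb H).\tag{A8}$$

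This is (5) with a scalar weight, and the corresponding criterion (4) is a multiple of (8). Let $H$ be the map $y\mapsto\hat\beta_d$. Theorem 1, Lemma A1 and (A7) give

$$\|HXf-f_d\|^2\le C\tau[f]^2,\qquad\|H^*H\|_p\le C\tau.\tag{A9}$$

For $p=1$ this is the risk bound. For $p=2$, projecting off $\mathcal L$ preserves both bounds, and Lemma A2 applies.

*Lower bounds.* Fix a smooth function, compactly supported in $(0,1)^D$, that has unit $L_2$ norm and is orthogonal to the affine functions. Let $\phi_Q$ be its $L_2$-normalized copy on $Q\in\mathcal Q_h$, and put

$$f_Q=\phi_Q\cdot(-z_\ell,0,\dots,0,1)' .$$

Then $\|Tf_Q\|=1$, and $E\|Xf_Q\|^2\le CN\ell^{2\nu}$ by (C2) and (A6). For $0\le j\le r$ we have $h^{-2(r-j)}|\omega|^{2j}\le h^{-2r}+|\omega|^{2r}$. The Leibniz rule and (A6) therefore give

$$E[f_Q]^2\le C\big(h^{-2s}+h^{-2r}+\ell^{2\nu-2r}\big)\le C/\tau .$$

By Markov's inequality, for every $\delta>0$ there is $c>0$ such that, with probability at least $1-\delta$, at least half of the $f_Q$ are $(c\tau,c/(N\ell^{2\nu}))$-hidden. On that event, (A7) gives $\|\theta(c\tau)\|_p\ge c'\tau$. By monotonicity, $\Psi_p\ge\min(M^2c,\sigma^2c')\tau$. Theorem 2 completes part (a).

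For part (b), first let $\nu=r$. Take $f=(-z_\ell,0,\dots,0,1)'$ with $\ell=N^{-1/(2\nu)}$. By (A6), $[f]^2=O_P(\log N)$ and $\|Xf\|=O_P(1)$. Hence $\Psi_1\gtrsim_P1/\log N$.

If $\nu>r$, then $z\in H^r(\Omega)$ almost surely. The function $f=(-z,0,\dots,0,1)'$ has $Xf=0$, so the parameters $\pm Mf/[f]$ give the same law. Thus $R\ge M^2/[f]^2$ for every $N$. □

**Proof of Corollary 2.** Condition on $z$, the curves $\epsilon_i$ and the unordered set of times. List the times in a fixed order. The map $H$ in (A9) is then fixed, and the times are assigned to the $N$ observation slots by a uniform random permutation.

Let $i(k)$ be the subject observed at $t_k$. Put

$$\bar\epsilon=\sum_i\frac{m_i}N\epsilon_i,\qquad\zeta_k=(\epsilon_{i(k)}-\bar\epsilon)(t_k),\qquad\Gamma_{kl}=\sum_i\frac{m_i}N(\epsilon_i-\bar\epsilon)(t_k)(\epsilon_i-\bar\epsilon)(t_l).$$

Then $\zeta$ is centered and $\Gamma\succeq0$. The formulas for sampling without replacement give

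$$\operatorname{Cov}(\zeta)=\frac{N\operatorname{diag}(\Gamma)-\Gamma}{N-1}\preceq2\Big(\sum_i\frac{m_i}N\sup_\Omega|\epsilon_i|^2\Big)I .$$

The scalar on the right is $O_P(1)$ by the Sobolev embedding.

The data are $y=Xf+\zeta+e$, where $f=(\beta_1+\bar\epsilon,\beta_2)'$ and $[f]=O_P(1)$. The derivation of (A9) used only the design. It therefore bounds both the conditional squared bias and the conditional variance by $O_P(N^{-\gamma_1})$. □

**Proof of Theorem 5.** Write $\tilde\beta_d(t)=\sum_ka_k(t)y_k$, and note that $a_k(t)=0$ when $|t_k-t|_\infty>b$. We may assume that the maximal risk is finite. The bias then vanishes on the linear space $\{[\beta]=0\}$. Hence, for almost every $t$,

$$\sum_ka_k(t)z(t_k)=1,\qquad\sum_ka_k(t)P(t_k)=0\quad(\deg P<s).\tag{A10}$$

Put $b_*=N^{-1/(2s+D)}$. The claimed bound is $b_*^{2(s-\nu)}$.

*Case 1: $b\le b_*$.* Let $P_t$ be the Taylor polynomial of $z_b$ at $t$ of degree $s-1$, and put

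$$V_t=\sum_{|t_k-t|_\infty\le b}(z(t_k)-P_t(t_k))^2 .$$

By (A6) and the integral form of the Taylor remainder, $EV_t\le CNb^{D+2\nu}$. By (A10) and the Cauchy–Schwarz inequality, $\sum_ka_k(t)^2\ge1/V_t$. Jensen's inequality shows that the integrated variance is at least

$$\sigma^2\Big(\int_\Omega V_t\,dt\Big)^{-1}\gtrsim_P\frac1{Nb^{D+2\nu}}\ge b_*^{2(s-\nu)} .$$

*Case 2: $b>b_*$.* Fix a small $\delta>0$ and $t\in\Omega$, and write $\mathcal K_k=\mathcal K((t_k-t)/b)$. Choose a cell in $\Omega$ of side $b/2$ that contains $t$. The weights $\mathcal K_k$ are bounded below on it.

By Lemma A5 and Markov's inequality, this cell is good for at least half of $cNb^D$ disjoint layers, with probability at least $1-2\delta-o(1)$, uniformly in $t$. On that event,

$$\sum_k\mathcal K_k(x_k'P(t_k))^2\ge cNb^{D+2\nu}P_d(t)^2$$

for all polynomial vectors of degree at most $m$. A least squares fit has weighted norm no larger than that of the data. Therefore, for every $e\in\mathbb R^N$,

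$$\Big(\sum_ka_k(t)e_k\Big)^2\le\frac C{Nb^{D+2\nu}}\sum_k\mathcal K_ke_k^2 .$$

Take $e_k=(z-z_{\eta b})(t_k)$. By (A6), the right side has expectation at most $C\eta^{2\nu}$. Choose $\eta\in(0,1)$ so small that it exceeds $1/4$ with probability at most $\delta$. For large $N$, we then have $|\sum_ka_k(t)e_k|\le1/2$ with probability at least $1-4\delta$.

By Fubini's theorem and Markov's inequality, with probability at least $1-8\delta$ this holds on a set of $t$ of measure at least $1/2$. For almost every such $t$, (A10) gives $\sum_ka_k(t)z_{\eta b}(t_k)\ge1/2$.

Finally, take $\beta=(Mz_{\eta b}/[z_{\eta b}]_{s,\Omega},0,\dots,0)'$. It lies in the parameter space and has $\beta_d=0$. By (A6), its integrated squared bias is at least

$$\frac{M^2}{8[z_{\eta b}]_{s,\Omega}^2}\gtrsim_Pb^{2(s-\nu)}\ge b_*^{2(s-\nu)} .$$

Since $\delta$ was arbitrary, the theorem follows. □
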